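# TAMING FROM INFINITY: THE LIMITS OF TAIL RECOVERY FOR STOCHASTIC-GRADIENT LANGEVIN SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tamed Langevin sampler divides its stochastic gradient by a scalar. Relative-Growth Localized Taming (RELTA) returns from distance $R$ in $O(\log R)$ steps, whereas the superlinear diffusion it approximates returns in bounded time. We determine how much of this gap a better denominator can close. Under the relative-growth condition alone it closes none: in even dimension, RELTA's worst-case constant is optimal as its strength approaches the relative-growth constant. For a polynomial potential with a generic positive leading form, the answer depends on the gradient noise. If the noise grows at least one degree more slowly than the gradient, changing RELTA's far-tail denominator by bounded factors gives a mixing time independent of the starting point. For a smaller positive gap in degree, the optimal worst-case recovery time has order $\log\log R$. With no gap it has order $\log R$. The construction needs the leading form exactly, and rests on a finite-termination theorem for gradient descent on nonquadratic functions. On the $d$-dimensional quartic benchmark, with mini-batches that cover every coordinate, an explicit denominator leaves the far tail in $d$ steps with high probability. No denominator can guarantee fewer.

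## 1 INTRODUCTION

Superlinear drift makes the Langevin diffusion very stable. If $\langle x,\nabla U(x)\rangle$ grows like $\|x\|^{2r+2}$ with $r>0$, the diffusion reaches a fixed ball in an expected time that is bounded over all starting points. It *comes down from infinity*. The same growth destabilizes the Euler scheme, and taming repairs this with the update

$$X_{n+1}=X_n-\lambda\frac{H(X_n,Z_{n+1})}{D_\lambda(X_n)}+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad D_\lambda\ge1. \tag{1}$$

Here $H$ is an unbiased estimate of $h=\nabla U$, and the $\xi_n$ are standard Gaussian. RELTA (Zhou and Chen, 2026a) uses

$$D^{\rm R}_\lambda(x)=\sqrt{1+(K\lambda S(x))^2},\qquad S(x)=[\|x\|^{2r}-s_0]_+ . \tag{2}$$

In *When Stability Binds*, Anonymous (2027) calls a sampler strictly stable only if it returns from a far-tail start within a fixed horizon. Their Theorem 1 supports this requirement with a geometric drift bound. They also argue that stability fixes the far-tail scale of $D_\lambda$, and they direct the remaining design freedom at the typical region.

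We ask what freedom remains in the tail. A denominator cannot change the direction of a step, so geometric contraction might seem to be the limit of (1). In the worst case it is. On most polynomial targets it is not, because finitely many well-chosen step lengths cancel the leading part of the state exactly.

Suppose $U$ has degree $2r+2$ and a generic positive leading form, and the gradient noise has size at most $\|x\|^{2r+\alpha}$ in the tail. At a fixed small step size, we obtain the following recovery times, in the worst case over such oracles.

| Noise exponent | RELTA | Best denominator |
|---|---|---|
| $\alpha=0$ | $\Theta(\log R)$ | $\Theta(1)$ |
| $0<\alpha<1$ | $\Theta(\log R)$ | $\Theta(\log\log R)$ |
| $\alpha=1$ | $\Theta(\log R)$ | $\Theta(\log R)$ |

The upper bounds use denominators that depend only on the current state, equal (2) on a large ball, and stay within constant factors of (2) elsewhere. The lower bounds allow the denominator to use the whole past and full knowledge of the target.

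## 2 RELATED WORK

**Tamed Langevin algorithms.** Taming was introduced by Hutzenthaler et al. (2012). It was developed for sampling and learning by Brosse et al. (2019), Lovas et al. (2023) and Lytras et al. (2025), and localized by Zhou and Chen (2026a,b). The finite-time bounds in these works depend on the initial law. Closest to our work, Zhou and Chen (2026a) observe that RELTA multiplies a distant state by about $1-\eta/K$ when the leading drift is the radial field $\eta x\|x\|^{2r}$. The choice $K=\eta$ therefore cancels that drift in one step. Proposition 1(c) shows that RELTA cannot achieve this for a nonradial leading form.

**Other discretizations.** Projection (Pang et al., 2025) leaves the far tail in one step, but it moves the state off the gradient line and lies outside (1). Implicit Euler schemes (Mattingly et al., 2002) send radius $R$ to a radius of order $R^{1/(2r+1)}$, so they do not recover in a bounded number of steps.

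**Step sizes as controls.** On a quadratic, gradient descent terminates when its step sizes run through the inverse eigenvalues of the Hessian (see Yuan, 2008). Theorem 1 extends this classical fact beyond quadratics, and we know of no earlier extension of this kind. Davis et al. (2024) alternate short and long steps to obtain nearly linear convergence under quartic growth, and our global strategy has a similar alternation. Guille-Escuret et al. (2022) prove a worst-case optimality result for gradient descent in the spirit of Proposition 1(b). We also use Hadamard's graph transform and the backward reachable sets of Bertsekas and Rhodes (1971).

## 3 TAIL RECOVERY AS A CONTROL PROBLEM

Throughout, $d\ge2$, $r\ge1$ is an integer, and $0<\lambda\le1$. The sequences $(Z_n)$ and $(\xi_n)$ are i.i.d. and independent of each other.

### 3.1 RECOVERY TIME

Write $I(x)=\langle x,h(x)\rangle$ and $Q(x)=\mathbb E\|H(x,Z)\|^2$, with $Q$ locally bounded. The relative-growth assumption of Anonymous (2027) is that, outside a ball,

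$$I(x)\ge c_I(1+\|x\|^2)(1+S(x)),\qquad Q(x)\le C_QI(x)S(x). \tag{3}$$

As they do, we run RELTA with $K>C_Q$. Fix a sufficiently large radius $R_0$, independent of $\lambda$, and define

$$\tau=\min\{n:\|X_n\|\le R_0\},\qquad \mathcal T(R)=\min\Big\{n:\inf_{\|x\|\le R}\mathbb P_x(\tau\le n)\ge\tfrac12\Big\}.$$

An *adaptive denominator* replaces $D_\lambda(X_n)$ by any $D_n\ge1$ chosen before $(Z_{n+1},\xi_{n+1})$ is drawn. A *far-tail modification of radius $\rho$* is a Borel function $D^\star_\lambda\ge1$ that equals $D^{\rm R}_\lambda$ on $\{\|x\|<\rho\}$ and satisfies $cD^{\rm R}_\lambda\le D^\star_\lambda\le CD^{\rm R}_\lambda$ everywhere, for some constants $c,C>0$.

A *positive form* is a homogeneous polynomial of degree $2r+2$ that is positive away from the origin.

**Assumption B1 (polynomial target).** $U$ is a positive form $F$ plus a polynomial of lower degree. For some $\alpha\in[0,1]$,

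$$\mathbb E\|H(x,Z)-h(x)\|^2\le C(1+\|x\|)^{4r+2\alpha}.$$

Assumption B1 implies (3), since $I(x)\asymp\|x\|^{2r+2}$ and $Q(x)=O(\|x\|^{4r+2})$ at infinity.

### 3.2 THE FAR-TAIL MAP

Call $\omega=\lambda\|x\|^{2r}/D_\lambda(x)$ the *gain* of a step. For a positive form $F$, set

$$\Phi_\omega(x)=x-\omega\frac{\nabla F(x)}{\|x\|^{2r}},\qquad \Phi_\omega(0)=0.$$

Under B1, a step of bounded gain from $\|X_n\|\ge1$ satisfies

$$X_{n+1}=\Phi_\omega(X_n)+e_{n+1},\qquad \mathbb E\big[\|e_{n+1}\|^2\mid X_n\big]\le C\|X_n\|^{2\alpha}. \tag{4}$$

RELTA's gain tends to $1/K$ at infinity. We treat the gain as a control.

Call $F$ *terminating* if there are an integer $n_F$ and an interval $[\omega_-,\omega_+]\subset(0,\infty)$ with the following property. Every $x\in\mathbb R^d$ is sent exactly to $0$ by at most $n_F$ maps $\Phi_\omega$, with gains in this interval.

Let $g(x)=F(x)/\|x\|^{2r+2}$. A unit vector $u$ is *critical* if $\nabla g(u)=0$, that is, if $\nabla F(u)$ is parallel to $u$. The Hessian of $g$ on $u^\perp$ is then

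$$\Lambda_u=\nabla^2F(u)|_{u^\perp}-(2r+2)F(u)\,\mathrm{Id}.$$

Call $F$ *regular* if, at every critical $u$, the eigenvalues of $\Lambda_u$ are distinct and nonzero.

## 4 THEORY

We first identify what RELTA achieves and then improve on it. All proofs are in Appendix A.

**Proposition 1** (Recovery of RELTA)**.** *Fix $\lambda$.*

*(a) Under (3), RELTA satisfies*
$$\limsup_{R\to\infty}\frac{\mathcal T(R)}{\log R}\le\frac{2}{\log\big(K/(K-c_I)\big)}.$$

*(b) Let $d$ be even, $0<c_I<C_Q$ and $\varepsilon>0$. There are a polynomial target and an oracle satisfying (3) with these constants on which every adaptive denominator satisfies*
$$\liminf_{R\to\infty}\frac{\mathcal T(R)}{\log R}\ge\frac{2}{\log\big(C_Q/(C_Q-c_I)\big)}-\varepsilon.$$

*(c) Under B1 with $\alpha<1$, if $F$ is not constant on the unit sphere, then RELTA satisfies $\mathcal T(R)\ge c\log R$ for all large $R$.*

Parts (a) and (b) match as $K\downarrow C_Q$. An improvement must therefore use more than (3). The next theorem supplies the extra structure.

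**Theorem 1** (Finite termination)**.**

*(a) Let $f$ be $C^2$ near a critical point $y_\star\in\mathbb R^k$, and suppose $\nabla^2f(y_\star)$ has $k$ distinct positive eigenvalues. From every point sufficiently close to $y_\star$, at most $k$ gradient steps with positive step sizes reach $y_\star$ exactly.*

*(b) Every regular positive form is terminating. Regular forms are an open set of full Lebesgue measure among positive forms.*

*(c) The forms $\sum_ja_jx_j^{2r+2}$ with all $a_j>0$, and $(x^\top Ax)^{r+1}$ with $A\succ0$, are terminating with $n_F=d$.*

The count $k$ in (a) cannot be lowered, even for quadratics. The usual linearization test for controllability does not give (a), because the step size has no effect at $y_\star$.

To use termination, we need the oracle to reproduce one terminating form with positive probability.

**Assumption B2 (recurring leading form).** There are a terminating positive form $F_0$ and constants $M_0,p_0>0$ such that

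$$\mathbb P\big(\|H(x,Z)-\nabla F_0(x)\|\le M_0\|x\|^{2r}\big)\ge p_0,\qquad \|x\|\ge1.$$

By Chebyshev's inequality, B2 holds if B1 holds with $\alpha=0$ and $F$ is terminating. It also holds for a finite sum of polynomials whenever one possible mini-batch has a terminating leading form of degree $2r+2$, even if $\alpha=1$.

**Theorem 2** (Mixing from every starting point)**.** *Suppose B1 and B2 hold. There are $\lambda_0,c,C>0$ such that, for every $\lambda\le\lambda_0$ and every $\rho\in[C\lambda^{-1/(2r)},e^{1/\lambda}]$, some far-tail modification of radius $\rho$ has the following properties.*

*(a) $\mathcal T(R)\le C/\lambda$ for all $R$.*

*(b) The chain has a unique invariant law $\pi^\star_\lambda$, and*
$$\sup_{x\in\mathbb R^d}\big\|\mathbb P_x(X_n\in\cdot)-\pi^\star_\lambda\big\|_{\rm TV}\le Ce^{-c\lambda n}.$$

*(c) Every invariant law $\pi^{\rm R}_\lambda$ of RELTA satisfies $\|\pi^\star_\lambda-\pi^{\rm R}_\lambda\|_{\rm TV}\le C/(\lambda\rho^2)$.*

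*The constants, including those comparing $D^\star_\lambda$ with $D^{\rm R}_\lambda$, are independent of $\lambda$ and $\rho$.*

A single physical horizon thus suffices for every initialization, as it does for the diffusion. By (c), the stationary cost in total variation can be made smaller than any power of $\lambda$.

For general oracles, bounded recovery is lost as soon as $\alpha>0$.

**Theorem 3** (The cost of gradient noise)**.** *Fix $\lambda$ and suppose B1 holds.*

*(a) If $0<\alpha<1$ and $F$ is regular, then for every $\varepsilon>0$ some far-tail modification satisfies*
$$\mathcal T(R)\le(d+\varepsilon)\frac{\log\log R}{\log(1/\alpha)}\qquad\text{for all large }R.$$

*(b) Let $H(x,Z)=h(x)+\|x\|^{2r+\alpha}Z$ with $Z\sim\mathcal N(0,I_d)$. As $R\to\infty$, every adaptive denominator satisfies*
$$\mathcal T(R)\ge\begin{cases}(1-o(1))\dfrac{\log\log R}{\log(1/\alpha)},&0<\alpha<1,\\[2mm] c\log R,&\alpha=1.\end{cases}$$

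*(c) Let $U(x)=(x^\top Ax)^{r+1}$, where $A\succ0$ has distinct eigenvalues. This form is regular, and for it the factor $1-o(1)$ in (b) improves to $d-o(1)$.*

By (c), the factor $d$ in (a) is the best possible over regular forms.

## 5 THE QUARTIC BENCHMARK

The main target of Anonymous (2027) is

$$U(x)=\sum_{j=1}^d\Big[\frac1{4m}\sum_{k=1}^m(x_j-b_{jk})^4+\frac\gamma2x_j^2\Big].$$

If each coordinate of the gradient is averaged over a nonempty mini-batch of indices $k$, then for some constant $B$,

$$|H_j(x,Z)-x_j^3|\le B(1+x_j^2)\qquad\text{for all }x,Z,j. \tag{5}$$

Their finite-budget experiments use a different oracle, which also subsamples coordinates and does not satisfy (5).

RELTA's far-tail map multiplies the point $R\mathbf 1$ by $1-1/(Kd)$, so this map needs about $Kd\log R$ steps. An optimal denominator results from changing the norm in (2) and setting $K=1$:

$$D^\infty_\lambda(x)=\sqrt{1+\big(\lambda[\|x\|_\infty^2-s_0]_+\big)^2}. \tag{6}$$

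On bounded sets, $1-1/D^\infty_\lambda=O(\lambda^2)$. Hence (6) keeps sampling order two in the sense of Anonymous (2027).

**Theorem 4** (Optimal recovery on the benchmark)**.** *Suppose (5) holds. Let $R\ge\rho\ge C_0d/\sqrt\lambda$, where $C_0$ depends only on $B$ and $s_0$. Put $\tau_\rho=\min\{n:\|X_n\|_\infty\le\rho\}$. Both statements below hold outside an event of probability at most $2d^2\exp\{-\beta\rho^2/(1600d^2\lambda)\}$.*

*(a) With the denominator (6), every start with $\|X_0\|_\infty\le R$ has*
$$\tau_\rho\le\min\{d,\lceil\log_2(2R/\rho)\rceil\}.$$

*(b) There is a deterministic start with $\|X_0\|_\infty\le R$ from which every sequence of denominators, even one chosen with knowledge of future randomness, has*
$$\tau_\rho\ge\min\{d,\lfloor\log_{16}(R/\rho)\rfloor\}.$$

The optimal number of steps is therefore exactly $d$ once $R\ge16^d\rho$. For all $R\ge16\rho$, it has the order of the minimum of $d$ and $\log(R/\rho)$. RELTA's far-tail map pays their product.

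## 6 DISCUSSION AND CONCLUSION

The far-tail scale of a denominator does not determine how fast the chain recovers. Two denominators can agree on a large ball and differ by bounded factors elsewhere, yet one needs order $\log R$ steps and the other a bounded number. For regular polynomial targets, the obstruction to bounded recovery is gradient noise.

The general construction is an existence result. It needs the leading form exactly and may be discontinuous, and we have no useful bound on $n_F$ or on the cost of computing the gains. Only (6) is ready to implement, and we report no experiments. Two questions remain open: whether every positive form terminates, and where the constant for an individual regular form lies between the values $1$ and $d$ in Theorem 3.

## A THEORY DETAILS AND PROOFS

### A.1 NOTATION

Constants $c,C>0$ may change between lines. Outside Section A.6 they may depend on the target, the oracle, and $d,\beta,K,s_0,R_0$. They depend on $\lambda$ only in statements where $\lambda$ is fixed.

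The map $\Phi_\omega$ is odd and homogeneous of degree one, with bounded derivative away from $0$. It is therefore globally Lipschitz, uniformly over bounded gains.

### A.2 RECOVERY OF RELTA

**Lemma 1** (Return from a bounded region)**.** *Under (3), RELTA satisfies $\mathbb E_x\tau\le C(\lambda^{-1}+\log\|x\|)$ for $\|x\|>R_0$. Suppose further that $\rho\ge R_0$ and $\lambda\rho^{2r}\ge1$. Then every denominator that equals $D^{\rm R}_\lambda$ on $\{\|x\|<\rho\}$ satisfies*

$$\mathbb P_x\big(\tau\le C(\lambda^{-1}+\log\rho)\big)\ge c,\qquad\|x\|<\rho.$$

*Proof.* We start from the drift computation of Anonymous (2027). For $D=D^{\rm R}_\lambda$,

$$\mathbb E_x\|X_1\|^2=\|x\|^2-2\lambda I/D+\lambda^2Q/D^2+2\lambda d/\beta.$$

Since $K\lambda S\le D\le1+K\lambda S$ and $K>C_Q$, condition (3) gives

$$\mathbb E_x\|X_1\|^2\le\|x\|^2\Big(1-\frac{c_I\lambda S}{1+K\lambda S}\Big)+\frac{2\lambda d}\beta \tag{7}$$

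outside a ball. For large $R_0$ the last term is absorbed, and

$$\mathbb E_x\|X_1\|^2\le\|x\|^2-\varphi(\|x\|^2),\qquad\varphi(v)=c\min\{v,\lambda v^{1+r}\},\qquad\|x\|>R_0. \tag{8}$$

The function $W(v)=\int_0^vds/\varphi(s\vee1)$ is increasing and concave. By (8), $W(\|X_n\|^2)$ falls by at least one in conditional expectation at each step before $\tau$. Hence $\mathbb E_x\tau\le W(\|x\|^2)\le C(\lambda^{-1}+\log\|x\|)$.

Now let $R_0<\|x\|<\rho$. Treating $\|x\|\le\rho/2$ and $\|x\|>\rho/2$ separately in (8) gives $\mathbb E_x\|X_1\|^2\le\theta\rho^2$ for a constant $\theta<1$. The process $\|X_{n\wedge\tau}\|^2$, $n\ge1$, is a nonnegative supermartingale. So RELTA reaches radius $\rho$ before $\tau$ with probability at most $\theta$.

By Markov's inequality, $\tau>C(\lambda^{-1}+\log\rho)$ has probability at most $(1-\theta)/2$ when $C$ is large. The modified chain coincides with RELTA until radius $\rho$ is reached, which proves the claim. □

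*Proof of Proposition 1.* (a) Cauchy–Schwarz and (3) give $c_I\le C_Q<K$. Take $\theta\in(1-c_I/K,1)$. By (7), $\mathbb E_x\|X_1\|^2\le\theta\|x\|^2$ outside some ball of radius at least one. The probability of avoiding this ball for $n$ steps is at most $\theta^nR^2$. From inside it, $\tau$ has bounded expectation by Lemma 1. Thus $\mathcal T(R)\le2\log R/\log(1/\theta)+O(1)$. Let $\theta\downarrow1-c_I/K$.

(b) Choose $c_I<c'<C'<C_Q$ and an orthogonal skew-symmetric matrix $J$. With $Z$ a fair sign, let

$$H(x,Z)=\|x\|^{2r}\big(c'x+Z\sqrt{c'(C'-c')}\,Jx\big).$$

Its mean is the gradient of $c'\|x\|^{2r+2}/(2r+2)$. For both values of $Z$, we have $\langle x,H\rangle=c'\|x\|^{2r+2}$ and $\|H\|^2=c'C'\|x\|^{4r+2}$. Hence (3) holds.

The line $x+\mathbb RH$ has distance $\theta\|x\|$ from the origin, where $\theta=\sqrt{1-c'/C'}$. For any denominators, therefore,

$$\|X_n\|\ge\theta^n\|X_0\|-C\max_{k\le n}\|\xi_k\|.$$

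Over $O(\log R)$ steps, the last term is at most $\log R$ with probability tending to one. So $\mathcal T(R)\ge(1-o(1))\log R/\log(1/\theta)$. Take $c'$ close to $c_I$ and $C'$ close to $C_Q$.

(c) The maximizer and minimizer of $F$ on the sphere are critical and have different values of $F$. So some critical $u$ has $\theta:=1-(2r+2)F(u)/K\ne0$, and $\Phi_{1/K}^n(Ru)=\theta^nRu$.

RELTA's gain is $1/K+O(\|x\|^{-2r})$. Hence $X_{n+1}=\Phi_{1/K}(X_n)+e_{n+1}$, where $e_{n+1}$ has conditional second moment at most $C(1+\|X_n\|)^{2\alpha}$. Start from $Ru$ with $R\ge1$. Induction gives a constant $L$ such that

$$\|X_n\|_{L^2}\le L^nR,\qquad\|X_n-\theta^nRu\|_{L^2}\le CnL^nR^\alpha .$$

Thus $\mathbb P(\|X_n\|\le|\theta|^nR/2)\le Cn(L/|\theta|)^nR^{\alpha-1}$. For small $c$, the sum of these probabilities over $n\le c\log R$ tends to zero, and $|\theta|^nR/2>R_0$ throughout this range. □

### A.3 FINITE TERMINATION

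**Lemma 2** (Local termination)**.** *Let $v$ be a $C^1$ vector field near $0\in\mathbb R^k$ with $v(0)=0$ and $Dv(0)=\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_k)$, where the $\nu_i$ are distinct and nonzero. Let $E_-$ be the span of the coordinate vectors with $\nu_i<0$, and put*

$$t_-=\frac1{2\max_i|\nu_i|},\qquad t_+=\frac3{2\min_i|\nu_i|}.$$

*For every $\zeta\in(0,1)$ there is $\varepsilon>0$ with the following property. From every $\|y_0\|\le\varepsilon$, at most $k$ steps $y\mapsto y-tv(y)$, with $t\in[t_-,t_+]$, reach a point $z$ with*

$$\operatorname{dist}(z,E_-)\le\zeta\|z\|.$$

*All iterates have norm at most $C\|y_0\|$, where $C$ depends only on $\Lambda$. If $E_-=\{0\}$, then $z=0$.*

*Proof.* We use the maximum norm, and constants depend only on $\Lambda$. For small $\varepsilon$, every point reachable in at most $k$ steps has norm at most $C\|y_0\|$. Write $v(y)=\Lambda y+E(y)$. By shrinking $\varepsilon$, we may assume that $E$ is $\eta$-Lipschitz on a ball containing these points, with $\eta$ as small as we wish.

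For $J\subset\{1,\dots,k\}$ and $L\ge1$, a *$(J,L)$-sheet with center $z$* is a graph

$$\{Y(w)=(w,\psi(w)):w\in\mathbb R^J,\ \|w\|\le\|z\|/L\},$$

where $\psi$ takes values in $\mathbb R^{J^c}$, $\psi$ is $L$-Lipschitz, and $z=Y(0)$. In particular $z_J=0$. The set $\{y_0\}$ is an $(\emptyset,1)$-sheet.

*Adding one coordinate.* Suppose every point of a $(J,L)$-sheet with center $z\ne0$ is reachable in $|J|$ steps. Choose $j$ with $|z_j|=\|z\|$, so that $j\notin J$, and suppose $\nu_j>0$. Put $J'=J\cup\{j\}$. We claim that a $(J',L')$-sheet is reachable in one more step. Both $L'$ and the required bound on $\eta$ will depend only on $L$ and $\Lambda$.

Rescaling $y$ preserves the Lipschitz constant of $E$, so assume $\|z\|=1$. Take $a\le\min\{1/L,t_-\}$. On the box $\|(w,\sigma)\|\le a$, define

$$\Psi(w,\sigma)=Y(w)-(\nu_j^{-1}+\sigma)\,v(Y(w)).$$

These step sizes lie in $[t_-,t_+]$. The $J'$-coordinates of $\Psi$ equal $M(w,\sigma)+N(w,\sigma)$, where

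$$M(w,\sigma)=\Big(\big((1-\nu_i/\nu_j)w_i\big)_{i\in J},\ -\sigma\nu_jz_j\Big),$$

$$N(w,\sigma)=-\big[\sigma\Lambda(Y(w)-z)+(\nu_j^{-1}+\sigma)E(Y(w))\big]_{J'}.$$

The eigenvalues are distinct and $|z_j|=1$. So the linear map $M$ is invertible, with $\|M^{-1}\|\le m$ for a constant $m$. On the box, $\|Y(w)-z\|\le La\le1$, and hence

$$\operatorname{Lip}(N)\le C_1L(a+\eta),\qquad\|N(0)\|\le C_1\eta.$$

Choose $a$, and then $\eta$, so that $\operatorname{Lip}(N)\le1/(2m)$ and $\|N(0)\|\le a/(4m)$.

For each $w'\in\mathbb R^{J'}$ with $\|w'\|\le a/(4m)$, the map $p\mapsto M^{-1}(w'-N(p))$ is a $\frac12$-contraction of the box into itself. Its fixed point $p(w')$ is $2m$-Lipschitz in $w'$ and satisfies $\Psi_{J'}(p(w'))=w'$.

On the box we also have $\|\Psi\|\le C_2$ and $\operatorname{Lip}(\Psi)\le C_2L$. The points $\Psi(p(w'))$ therefore contain a $(J',L')$-sheet with $L'=\max\{1,2mC_2L,4mC_2/a\}$. This proves the claim.

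*Conclusion.* Apply the claim repeatedly. There are at most $k$ applications, so one choice of $\eta$ serves for all of them. The process stops at a center $z$ that is either zero or has a largest coordinate $j$ with $\nu_j<0$. In the first case we are done.

In the second case, continue from $z$ with one step $t=1/\nu_i$ for each $i\notin J$ with $\nu_i>0$. The total number of steps is at most $k$. The endpoint is $Pz+O(\eta\|z\|)$, where $P$ is the product of the corresponding matrices $\mathrm{Id}-\Lambda/\nu_i$.

Since $z_J=0$, we have $Pz\in E_-$. Each factor multiplies coordinate $j$ by at least one, so $\|Pz\|\ge\|z\|$. The endpoint has the required property once $\eta$ is small. □

**Lemma 3** (Moves for a regular form)**.** *Let $F$ be regular. There are $c,\kappa>0$, a compact interval of positive gains, and disjoint open cones $\mathcal C_u$ around the finitely many critical directions, such that the following moves are possible with the maps $\Phi_\omega$.*

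*(D) If $x\ne0$ lies in no cone, one step leads to $x'$ with $\|x'\|\ge c\|x\|$ and $g(x')\le g(x)-\kappa$.*

*If $x\in\mathcal C_u$ and $q\in[1,\infty]$, at most $d$ steps lead to a point $x'$ satisfying one of the following.*

*(E) $x'\ne0$, $\|x'\|\ge c\|x\|/q$, and $g(x')\le\inf_{\mathcal C_u}g-\kappa$.*

*(C) $c\|x\|/q\le\|x'\|\le\|x\|/(cq)$, and the open ball of radius $c\|x'\|$ around $x'$ lies in $\mathcal C_u$. For $q=\infty$ this means $x'=0$.*

*Proof.* Critical directions are nondegenerate, hence finite in number. Fix one, $u$, and write $x=\ell(u+y)$ with $\ell>0$ and $y\perp u$. Decompose $\nabla F(u+y)=a(y)u+b(y)$ with $b(y)\perp u$, and put $v(y)=b(y)-a(y)y$. Then $a(0)=(2r+2)F(u)>0$, $v(0)=0$ and $Dv(0)=\Lambda_u$. Direct substitution gives

$$\Phi_\omega(x)=\frac{\ell}{1+ta(y)}\big(u+y-tv(y)\big)\qquad\text{for}\qquad\omega=\frac{t\,\|u+y\|^{2r}}{1+ta(y)}. \tag{9}$$

Fix $\delta>0$ such that $a(y)\ge a(0)/2$ for $\|y\|\le2\delta$. On this ball, all $t\in[\min\{t_-,1\},\infty]$ give gains in one compact subinterval of $(0,\infty)$. If $y=0$, the gain for $t=\infty$ sends $x$ to $0$.

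Let $E_-$ be the negative eigenspace of $\Lambda_u$. We have $g(u+y)=g(u)+\frac12y^\top\Lambda_uy+O(\|y\|^3)$. After shrinking $\delta$, there is therefore $\kappa_0>0$ such that

$$g(u+y)\le g(u)-3\kappa_0\qquad\text{for }y\in E_-,\ \|y\|=\delta. \tag{10}$$

Take $\zeta$ small and then $\varepsilon$ small. Let $\mathcal C_u=\{\ell(u+y):\ell>0,\ y\perp u,\ \|y\|<\varepsilon\}$. We may assume that the cones are disjoint and that $g\ge g(u)-\kappa_0$ on $\mathcal C_u$.

From $x\in\mathcal C_u$, Lemma 2 and (9) give at most $d-1$ steps that change $\ell$ by a bounded factor. They end at a transverse coordinate $z$ with $\|z\|\le C\varepsilon$ and $\operatorname{dist}(z,E_-)\le\zeta\|z\|$. Since $\Lambda_u$ is invertible, $\|v(z)\|\asymp\|z\|$. We take one more step, using a small constant $c_1$ and the convention $\infty\cdot0=0$.

If $q\|z\|\le c_1\varepsilon$, take $t=q$. For $q=\infty$ this gives $x'=0$. For finite $q$, the new transverse coordinate has norm at most $\varepsilon/2$, and (9) gives (C).

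If $q\|z\|>c_1\varepsilon$, then $z\ne0$, and so $E_-\ne\{0\}$. Take $t=\delta/\|v(z)\|$, which is finite and satisfies $1\le t\le Cq/\varepsilon$. The new transverse coordinate is $z-\delta v(z)/\|v(z)\|$. As $\zeta,\varepsilon\to0$, its distance to the sphere in (10) tends to zero uniformly. Hence $g(x')\le g(u)-2\kappa_0$, and (9) gives (E).

For (D), take $\|x\|=1$, so that $\nabla F(x)=\nabla g(x)+(2r+2)F(x)x$. For a small fixed $\omega$, the point $\Phi_\omega(x)$ has norm at least $1/2$. It is a positive multiple of $x-t\nabla g(x)$ with $t\in[\omega,2\omega]$. Taylor's theorem gives $g(\Phi_\omega(x))\le g(x)-\frac\omega2\|\nabla g(x)\|^2$. On the unit sphere outside the cones, $\|\nabla g\|$ has a positive minimum. □

*Proof of Theorem 1.* (a) Apply Lemma 2 to $v(y)=\nabla f(y_\star+y)$ in an eigenbasis of the Hessian.

(b) Apply Lemma 3 with $q=\infty$. Each move either reaches $0$ or lowers the bounded function $g$ by $\kappa$. So $n_F\le d\,(1+(\max g-\min g)/\kappa)$.

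The nonregular forms are a closed set, by compactness of the sphere. Let $N$ be the dimension of the space of forms of degree $2r+2$. Fix a unit vector $u$ and rotate it to $e_1$. Criticality of $u$ means that the $d-1$ coefficients of $x_1^{2r+1}x_i$, $i\ge2$, vanish. The coefficients of $x_1^{2r}x_ix_j$, $i,j\ge2$, still allow $\Lambda_u$ to be any symmetric matrix. A zero or repeated eigenvalue thus imposes one further nontrivial polynomial equation.

The forms that fail regularity at $u$ therefore have dimension at most $N-d$. The semialgebraic set of all such pairs $(F,u)$ has dimension at most $N-1$, and so does its projection to $F$. That projection has measure zero.

(c) For the separable form, choose the gain that sends a largest coordinate $x_j$ to zero. This gain is $\|x\|^{2r}/((2r+2)a_jx_j^{2r})$, which is bounded above and below. Zero coordinates stay zero, so $d$ steps suffice.

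For the second form, $\Phi_\omega(x)=(\mathrm{Id}-\theta A)x$ with $\theta/\omega$ bounded above and below. Let $\theta$ run through the inverse eigenvalues of $A$. □

### A.4 FROM CONTROLS TO DENOMINATORS

The controls above depend on the starting point. We now convert them into a function of the current state that tolerates disturbances. Fix a continuous function $\Delta\ge0$ and a radius $\rho$. Let $A_0=\{\|x\|<\rho\}$ and

$$A_{k+1}=A_k\cup\big\{x:\ \overline B\big(\Phi_\omega(x),\Delta(x)\big)\subset A_k\text{ for some }\omega\in[\omega_-,\omega_+]\big\}.$$

By induction, each $A_k$ is open. Also by induction, $x\in A_k$ whenever some strategy forces entry into $A_0$ within $k$ steps against all additive disturbances bounded by $\Delta$. The *level* of $x$ is the least $k$ with $x\in A_k$. In both applications below, every level is finite.

At a point of level $k\ge1$, the gains that place the closed ball inside $A_{k-1}$ form a nonempty relatively open set. Let $\omega(x)$ be the first such gain in a fixed dense sequence in $[\omega_-,\omega_+]$. This is a Borel function. Define

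$$D^\star_\lambda(x)=\begin{cases}D^{\rm R}_\lambda(x),&\|x\|<\rho,\\ \lambda\|x\|^{2r}/\omega(x),&\|x\|\ge\rho.\end{cases} \tag{11}$$

If $\lambda\rho^{2r}\ge\max\{1,\omega_+\}$ and $\rho^{2r}\ge2s_0$, this is a far-tail modification, with comparison constants independent of $\lambda$ and $\rho$. Outside $A_0$, every step whose disturbance is at most $\Delta$ lowers the level.

*Proof of Theorem 2.* (a) Build $\Phi_\omega$ from $F_0$, and take the constant tolerance $\Delta=\omega_+M_0+\sqrt{2/\beta}$. From any $x$, apply the gains that send the undisturbed trajectory to $0$. By the Lipschitz property, the disturbed trajectory ends within a constant distance of $0$. For $\rho$ above this constant, every level is therefore at most $n_{F_0}$.

The disturbance of (1) is at most $\Delta$ when the event in B2 occurs and $\|\xi_{n+1}\|\le1$. So, from any start, the chain enters $A_0$ within $n_{F_0}$ steps with probability at least $c$. Lemma 1 and $\log\rho\le1/\lambda$ now give $\inf_x\mathbb P_x(\tau\le C/\lambda)\ge c$. Repeating a bounded number of times gives an integer $n_1\le C/\lambda$ with $\inf_x\mathbb P_x(\tau\le n_1)\ge1/2$.

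(b) Put $N=n_1+\lceil1/\lambda\rceil$, and let $p_n(x,\cdot)$ be the $n$-step density. Fix $\|x\|\le R_0$ and $1/\lambda\le n\le N$. Compare the chain with

$$Y_0=x,\qquad Y_{k+1}=Y_k-x/n+\sqrt{2\lambda/\beta}\,\xi_{k+1}.$$

The endpoint $Y_n$ has the $\mathcal N(0,2n\lambda\beta^{-1}I_d)$ density, denoted $\phi_n$. Convexity of relative entropy, its chain rule and data processing give

$$\mathrm{KL}\big(\phi_n\,\|\,p_n(x,\cdot)\big)\le\frac\beta{4\lambda}\sum_{k<n}\mathbb E\Big\|\frac{\lambda H(Y_k,Z)}{D^\star_\lambda(Y_k)}-\frac xn\Big\|^2\le C.$$

The last bound uses $D^\star_\lambda\ge1$, polynomial growth of $Q$, and $1\le n\lambda\le C$.

The negative part of the entropy integrand has integral at most one, so $\int\phi_n\log_+(\phi_n/p_n)\le C+1$. Moreover $\phi_n\ge c$ on the unit ball $\mathbb B$. Hence there is a constant $\delta>0$ such that $p_n(x,\cdot)\ge\delta$ on a set $G(n,x)\subset\mathbb B$ of relative volume at least $7/8$.

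For an arbitrary start $x$, the strong Markov property gives

$$p_N(x,y)\ge\frac\delta2\,\mathbb P_x\big(y\in G(N-\tau,X_\tau)\,\big|\,\tau\le n_1\big).$$

The conditional probability averages to at least $7/8$ over $y\in\mathbb B$. It is therefore at least $1/2$ on three quarters of $\mathbb B$. Any two densities $p_N(x,\cdot)$ and $p_N(x',\cdot)$ are thus both at least $\delta/4$ on half of $\mathbb B$.

It follows that the $N$-step kernel contracts total variation by the factor $1-c_2$, where $c_2=\delta|\mathbb B|/8$. The contraction principle and $N\le C/\lambda$ prove (b).

(c) By (8) and local boundedness of $Q$, RELTA satisfies $\mathbb E_x\|X_1\|^2\le(1-c\lambda)\|x\|^2+C\lambda$ everywhere. Hence $\pi^{\rm R}_\lambda(\|x\|\ge\rho)\le C/\rho^2$.

Start RELTA and the modified chain from the same sample of $\pi^{\rm R}_\lambda$, with the same randomness. They separate within $N$ steps with probability at most $CN/\rho^2$. The contraction in (b) gives

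$$\|\pi^{\rm R}_\lambda-\pi^\star_\lambda\|_{\rm TV}\le CN/\rho^2+(1-c_2)\|\pi^{\rm R}_\lambda-\pi^\star_\lambda\|_{\rm TV},$$

which proves (c). □

*Proof of Theorem 3(a).* Choose $\alpha<\alpha_1<\alpha_2<\alpha_3<1$ and take $\Delta(x)=\|x\|^{\alpha_1}$.

*Bounding the level.* From $\|x\|\ge\rho$, apply the gains of the move in Lemma 3 with $q=\|x\|^{1-\alpha_2}$, and repeat from the disturbed endpoint. Disturbances shift the endpoint by at most $C\|x\|^{\alpha_1}$. The undisturbed endpoint has norm at least $c\|x\|^{\alpha_2}$. The relative error is therefore uniformly small when $\rho$ is large.

Let $\tilde g$ equal $\inf_{\mathcal C_u}g$ on each cone $\mathcal C_u$, and $g$ elsewhere. For large $\rho$, the disturbed moves behave as follows.

- Moves (D) and (E) lower $\tilde g$ by at least $\kappa/2$. They multiply the norm by at most a constant, so they raise $\log\log\|x\|$ by at most one.
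- Move (C) ends in the same cone, so $\tilde g$ is unchanged. It ends at norm at most $\|x\|^{\alpha_3}$.

Since $\tilde g$ is bounded, only a bounded number of moves are of type (D) or (E). Each move takes at most $d$ steps. Hence

$$\operatorname{level}(x)\le d\,\frac{\log\log\|x\|}{\log(1/\alpha_3)}+C,\qquad\|x\|\ge\rho, \tag{12}$$

with $C$ independent of $\rho$.

*Bounding failures.* Use the denominator (11). By (4), a step from $x$ exceeds the tolerance with probability at most $C\|x\|^{-2(\alpha_1-\alpha)}$. By (12), a point of level $k\ge1$ has norm at least $\rho\vee\exp(e^{ck-C})$. Until the first failure, each level is visited at most once. The probability of a failure before entry into $A_0$ is thus at most

$$C\sum_{k\ge1}\big(\rho\vee\exp(e^{ck-C})\big)^{-2(\alpha_1-\alpha)}.$$

Fix $\rho$ so large that this is at most $1/4$.

*Finishing from $A_0$.* Together with Lemma 1, this gives a constant $c>0$ and finite deadlines $n(R)$ such that $\inf_{\|x\|\le R}\mathbb P_x(\tau\le n(R))\ge c$ for every $R$. Put

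$$\bar p=\sup_R\lim_{n\to\infty}\sup_{\|x\|\le R}\mathbb P_x(\tau>n).$$

The laws of $X_{n(R)}$, over $\|x\|\le R$, have bounded second moments and are therefore tight. The Markov property gives $\bar p\le(1-c)\bar p$, so $\bar p=0$.

From $A_0$, a fixed number of steps thus suffices with probability at least $3/4$. Hence $\mathcal T(R)\le d\log\log R/\log(1/\alpha_3)+O(1)$. Taking $\alpha_3$ close to $\alpha$ completes the proof. □

### A.5 LOWER BOUNDS FROM GRADIENT NOISE

*Proof of Theorem 3(b).* Put $t_n=\lambda/D_n$. Given the past, $X_{n+1}$ is Gaussian with mean $m_n=X_n-t_nh(X_n)$ and covariance $\sigma_n^2I_d$, where $\sigma_n\ge t_n\|X_n\|^{2r+\alpha}$.

For $G\sim\mathcal N(m,\sigma^2)$ and $0<s\le1/2$,

$$\mathbb P\big(|G|\le s\max\{|m|,\sigma\}\big)\le Cs.$$

If $|m|\le\sigma$, this follows from the maximum of the density. Otherwise the probability is at most $2ske^{-k^2/8}$ with $k=|m|/\sigma$. Consequently

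$$\eta_n=1\wedge\min_i\frac{|X_{n+1,i}|}{\max\{|m_{n,i}|,\sigma_n\}}$$

satisfies $\mathbb P(\eta_n\le s\mid\text{past})\le Cs$ for all $s>0$.

Suppose $\|X_n\|\ge1$. If $t_n\|h(X_n)\|\le\|X_n\|/2$, then $\|m_n\|\ge\|X_n\|/2$. Otherwise $t_n\ge c\|X_n\|^{-2r}$, and so $\sigma_n\ge c\|X_n\|^\alpha$. In both cases, for a constant $c\le1$,

$$\|X_{n+1}\|\ge c\,\eta_n\|X_n\|^\alpha. \tag{13}$$

Start at $\|X_0\|=R$. If $\alpha=1$, the event $\{\tau\le n\}$ forces $\sum_{k<n}\log(1/(c\eta_k))\ge\log(R/R_0)$. Each summand is nonnegative and has bounded mean. Hence $\mathbb P(\tau\le n)\le Cn/\log(R/R_0)$, which proves this case.

If $\alpha<1$, put $L_R=\log\log R$. With probability tending to one, $\eta_n\ge L_R^{-2}$ for all $n\le2dL_R/\log(1/\alpha)$. On this event, for such $n$ up to time $\tau$, (13) gives

$$\log\|X_n\|\ge\alpha^n\log R-C\log L_R.$$

Therefore $\tau\ge(1-o(1))L_R/\log(1/\alpha)$. □

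*Proof of Theorem 3(c).* Rotate so that $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1<\dots<a_d$. The critical directions are $\pm e_j$. The eigenvalues of $\Lambda_{\pm e_j}$ are $(2r+2)a_j^r(a_i-a_j)$ for $i\ne j$, so the form is regular.

Put $\theta_n=(2r+2)(X_n^\top AX_n)^rt_n$. Then

$$m_{n,i}=(1-\theta_na_i)X_{n,i},\qquad\sigma_n\ge c\,\theta_n\|X_n\|^\alpha .$$

Because the $a_i$ are distinct, there is $c>0$ such that, for every $\theta\ge0$, at most one index has $|1-\theta a_i|<c$.

Work on the event from part (b), and consider a block of $d$ steps starting from $\|X_n\|\ge1$. Call a step *long* if its $\theta$ is at least $1/(2a_d)$.

Before the first long step of the block, each step retains at least the fraction $L_R^{-2}/2$ of every coordinate. After the first long step, say from $X_k$, every coordinate has size at least $cL_R^{-2}\|X_k\|^\alpha$. At most $d-1$ steps of the block remain, so some coordinate $i$ has $|1-\theta a_i|\ge c$ in all of them. Whether or not a long step occurs, it follows that

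$$\min_{0\le k\le d}\|X_{n+k}\|\ge(cL_R^{-2})^d\,\|X_n\|^\alpha .$$

Iterating over blocks as in part (b) gives $\tau\ge(d-o(1))L_R/\log(1/\alpha)$. □

### A.6 THE QUARTIC BENCHMARK

*Proof of Theorem 4.* Put $E=\rho/(10d)$. We work on the event that $\sqrt{2\lambda/\beta}\,|\xi_{n,j}|\le E/2$ for all $n,j\le d$. A Gaussian union bound gives the stated probability.

(a) Let $M=\|x\|_\infty>0$, $D=D^\infty_\lambda(x)$ and $k_0=1+s_0$. Then $|D-\lambda M^2|\le k_0$ and $\lambda M^2\le k_0D$. With (5), this gives

$$\Big|\frac{\lambda H_j}{D}-\frac{x_j^3}{M^2}\Big|\le\frac{k_0M}{D}+\frac{B\lambda(1+M^2)}{D}\le\frac{k_0^{3/2}}{\sqrt\lambda}+B(1+k_0).$$

The right side is at most $E/2$ when $C_0$ is large. For $n<d\wedge\tau_\rho$, therefore,

$$X_{n+1,j}=X_{n,j}\Big(1-\frac{X_{n,j}^2}{\|X_n\|_\infty^2}\Big)+e_{n,j},\qquad|e_{n,j}|\le E.$$

A largest coordinate falls to size at most $E$, and no coordinate grows by more than $E$. If $\tau_\rho>d$, some index would be a largest coordinate at two of the times $0,\dots,d$. At the later time we would have $\|X\|_\infty\le dE<\rho$, a contradiction. Hence $\tau_\rho\le d$.

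Also $\max_{0\le s\le1}s(1-s^2)<1/2$. So $\|X_n\|_\infty\le2^{-n}R+2E$ up to time $\tau_\rho$, which gives the logarithmic bound.

(b) Let $k=\min\{d,\lfloor\log_{16}(R/\rho)\rfloor\}$, and assume $k\ge1$. Start from $X_{0,j}=16^j\rho$ for $j\le k$, with the other coordinates zero. Declare the indices $1,\dots,k$ *live*. We discard one live index at each step, and prove by induction that all live indices satisfy

$$|X_j|\ge\tfrac12\,16^j\rho,\qquad|X_j|\ge\tfrac12\,16^{j-i}|X_i|\quad\text{for }i<j. \tag{14}$$

Suppose (14) holds so far. Before the Gaussian increment, the step multiplies a live coordinate $X_j$ by $1-w_j$, where $w_j=\lambda H_j/(D_nX_j)$. By (5), $H_j/X_j^3\in[3/4,5/4]$ when $C_0$ is large. So $w_j>0$, and

$$w_j/w_i\ge16^{2(j-i)}/9\qquad\text{for live }i<j.$$

Discard a live index $l$ that minimizes $|\log w_l|$. For live $i<l$, this choice gives $w_iw_l\le1$, and hence $w_i\le3\cdot16^{-(l-i)}$. For live $j>l$, it gives $w_jw_l\ge1$, and hence $w_j\ge16/3$.

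Write $\mu_j=|1-w_j|$. Above $l$, these multipliers are at least one and increase with $j$. Below $l$, they lie in $[1-3\cdot16^{-(l-j)},1]$. Thus, for surviving indices $i<j$, both $\mu_j$ and $\mu_j/\mu_i$ are at least

$$\begin{cases}1,&j>l,\\ 1-3\cdot16^{-(l-j)},&j<l.\end{cases}$$

Each $l$ is discarded at most once. For a fixed $j$, the product of these bounds over all steps so far is therefore at least $1-3\sum_{s\ge1}16^{-s}=4/5$.

Each surviving coordinate has size at least $\rho$ before the Gaussian increment, which changes it by a relative amount of at most $1/(10d)$. Over at most $d$ steps, this multiplies any size or ratio in (14) by at least $4/5$. Since $(4/5)^2>1/2$, the induction closes.

A live index remains at every time $n\le k-1$, and its coordinate has size at least $8\rho$. Hence $\tau_\rho\ge k$. □
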